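# Placebo estimators with self-selected switchers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A difference-in-differences estimator comparing switchers to stable groups is usually reported with a placebo, which makes the same comparison one period earlier. How large is the estimator's bias, given its placebo? I answer this question when groups enter and leave the treatment as a latent Gaussian random walk, correlated with their outcomes, crosses group-specific thresholds. In a steady state with rare switches, the bias is between $2$ and $2\sqrt2$ times the placebo, whatever the distribution of switching costs. Both bounds are sharp. Outside of the steady state, an exact identity still links biases to placebos. It identifies the switchers' average effect with four periods, and it yields a linear estimator that is consistent both under this form of selection and under common trends.

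**Keywords:** difference-in-differences, placebo tests, Roy model, switching costs.

**JEL Codes:** C21, C23

## 1 Introduction

When groups move in and out of a treatment, its effect can be estimated by comparing the outcome changes of the groups that switch with those of the groups that do not. De Chaisemartin and D'Haultfœuille (2020), hereafter CD, show that such an estimator, $\mathrm{DID_M}$, is unbiased for the switchers' average effect $\delta^S$ if switches are unrelated to outcome shocks. To check that condition, they introduce a placebo $\mathrm{DID^{pl}_M}$, which looks at the period before the switch. In their study of union wages the placebo is positive, and they infer that $\mathrm{DID_M}$ may be too large. This paper asks by how much. Extrapolating the pre-trend linearly equates the bias to the placebo. I show that when groups switch in response to their shocks, that answer can be off by a factor of two or more, and that the factor can be computed.

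Suppose that each group has a latent index, such as its gain from treatment, that follows a Gaussian random walk. The group joins when the index rises above one threshold, and leaves when it falls below another. The gap between the thresholds reflects a switching cost. Shocks to the index also move the potential outcomes, so common trends fails. Let $\beta_M$ and $\beta^{pl}$ be the probability limits of $\mathrm{DID_M}$ and of its placebo. In a steady state where switches are rare, and where the outcomes' exposure to the shocks is unrelated to switching costs,

$$2\le \frac{\beta_M-\delta^S}{\beta^{pl}}\le 2\sqrt2. \tag{1}$$

The ratio does not depend on the treatment effects, on the variance of the shocks, or on the strength of selection. It equals $2\sqrt2$ when switching is free, and tends to $2$ as switching becomes very costly.

The placebo understates the bias because of the way its sample is formed. A group that received a large shock at $t-1$ has typically switched at $t-1$, so it is not among the period-$t$ switchers. I show that the resulting shortfall is exactly one half of the selection term of the period-$(t-1)$ switchers. This identity requires no steady state. It allows for any joint distribution of thresholds, initial conditions and exposures.

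The identity leads to a corrected estimator, $\mathrm{DID_C}$, which solves a linear system and uses only outcomes and treatments. With four periods or more, it is consistent for $\delta^S$ and asymptotically normal, both under threshold selection and under CD's assumptions. With three periods, $\delta^S$ is not identified.

These results matter for researchers who suspect that switches respond to persistent shocks. Under (1), subtracting the placebo from $\mathrm{DID_M}$ removes at most half of the bias. A sensitivity analysis benchmarked on the last pre-period should consider multiples of up to about three.

I consider three extensions. The first adds aggregate shocks to the index. The second allows for transitory outcome responses and group-specific trends. The third replaces the Gaussian random walk by an Itô process with unknown drift and stochastic volatility, observed at intervals $h$. There, the correction reduces a bias of order $h^{1/2}$ to one of order almost $h$.

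The study of difference-in-differences (DID) under selection on latent outcomes goes back to Ashenfelter and Card (1985); see also Chabé-Ferret (2015). Ghanem et al. (2022) and Marx et al. (2022) show that Roy selection and optimal stopping can violate common trends. De Chaisemartin et al. (2022) give a Roy model with switching costs in which common trends holds, because idiosyncratic shocks leave the gain from treatment unchanged. I study the case where they change it. The idea that threshold-driven entry should leave a pre-trend appears in Gentzkow et al. (2011). Two-threshold rules are studied by Dixit (1989), and hitting-time models with unobserved heterogeneity by Abbring (2012).

The closest papers are those that convert pre-trends into statements about the bias. In Rambachan and Roth (2023), Ban and Kédagni (2022), de Chaisemartin (2026) and Wang et al. (2026), the researcher postulates how post-treatment violations relate to pre-treatment ones. Ghanem et al. (2022) use pre-treatment data to benchmark the components of a selection-based decomposition. Here the relation is derived from the switching rule. Freyaldenhoven et al. (2019) obtain point identification, but need a proxy for the confounder. Gaussian selection corrections (Heckman, 1979; Vella and Verbeek, 1998) require estimating a selection equation, which $\mathrm{DID_C}$ does not. My two main tools are classical: Gaussian integration by parts (Stein, 1981) and Sparre Andersen's theorem. To my knowledge, the identity they deliver and the bounds in (1) are new.

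Section 2 describes the model. Section 3 relates the bias to the placebo. Section 4 presents the corrected estimator, Section 5 the extensions, and Section 6 two illustrations. Proofs are in the Appendix.

## 2 Set up

There are $G$ groups and $T\ge3$ periods, with one observation per group and period. I omit the group index. The treatment $D_t$ is binary, the outcome is $Y_t=Y_t(D_t)$, and the treatment effect is $\Delta_t=Y_t(1)-Y_t(0)$. For any series, $\dot X_t=X_t-X_{t-1}$. For $d\in\{0,1\}$, let

$$I^d_{s,t}=1\{D_s=\dots=D_t=d\},\qquad J^d_t=I^d_{t-1,t-1}-I^d_{t-1,t},\qquad K^d_t=I^d_{t-2,t-1}-I^d_{t-2,t}.$$

Thus $J^d_t$ indicates a switch away from $d$ at period $t$, and $K^d_t$ indicates such a switch preceded by a stable period. Conditioning on an indicator means conditioning on its being one. Let $p_S=\sum_d\sum_{t\ge2}E[J_t^d]$ and $p_{pl}=\sum_d\sum_{t\ge3}E[K_t^d]$. Let $\mathcal D$ be the set of statuses that are left with positive probability.

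**Assumption 1** *(Sampling and stable groups)* Groups are i.i.d., potential outcomes have finite variances, $p_S>0$, and $E[I^d_{1,T}]>0$ for $d\in\mathcal D$.

The large-$G$ versions of CD's parameter, estimator and placebo are

$$\delta^S=\frac1{p_S}\sum_{d}\sum_{t\ge2}E[\Delta_tJ^d_t],$$

$$\beta_M=\sum_{d}\sum_{t\ge2}(-1)^d\frac{E[J^d_t]}{p_S}\Big(E[\dot Y_t|J^d_t]-E[\dot Y_t|I^d_{t-1,t}]\Big),$$

$$\beta^{pl}=\sum_{d}\sum_{t\ge3}(-1)^d\frac{E[K^d_t]}{p_{pl}}\Big(E[\dot Y_{t-1}|K^d_t]-E[\dot Y_{t-1}|I^d_{t-2,t}]\Big),$$

where terms with zero weight are omitted.

Each group has an unobserved type $A$, of any dimension and distribution. It receives shocks $\boldsymbol\xi=(\xi_2,\dots,\xi_T)$.

**Assumption 2** *(Shocks)* The $\xi_t$ are i.i.d. $\mathcal N(0,1)$ and independent of $A$. There are constants $\psi_{d,t}$ and functions $b_0,b_1$ of $A$ such that
$$E[\dot Y_t(d)|A,\boldsymbol\xi]=\psi_{d,t}+b_d\,\xi_t .$$

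The $\psi_{d,t}$ are common trends, and the loading $b_d$ is the group's exposure to the shocks. Outcomes may also contain fixed effects and non-Gaussian, serially correlated noise. The levels of the treatment effects are unrestricted.

**Assumption 3** *(Threshold selection)* $D_t$ is a function of $(A,\xi_2,\dots,\xi_t)$. There are functions of $A$, denoted $Z_1\in\mathbb R$ and $-\infty\le c_1\le c_0\le\infty$, with the following property. Let $Z_t=Z_{t-1}+\xi_t$. Unless $b_0=b_1=0$, for all $t\ge 2$,

$$D_t=\begin{cases}1&\text{if }Z_t>c_0,\\ 0&\text{if }Z_t<c_1,\\ D_{t-1}&\text{otherwise.}\end{cases}\tag{2}$$

I call $a=c_0-c_1$ the switching cost. Staggered adoption corresponds to $c_1=-\infty$. Groups with zero loadings may switch for any reason. In particular, taking $b_0=b_1=0$ and $A=(D_1,\dots,D_T)$ gives CD's strong exogeneity and common trends assumptions for both potential outcomes. With i.i.d. groups, their model is therefore a special case.

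A Roy model is the leading example. Let $Y_t(d)=\alpha(d)+\lambda_t+\Pi_t(d)+\epsilon_t$, where $(\Pi_t(0),\Pi_t(1))$ is a driftless Gaussian random walk with a group-specific covariance matrix, and $\epsilon_t$ is independent noise. Suppose that a group joins when $\Delta_t$ exceeds an entry level, and leaves when $\Delta_t$ falls below an exit level. Then Assumptions 2 and 3 hold, with $Z_t$ equal to $\Delta_t$ divided by the standard deviation of its increments.

The timing in (2) is a substantive restriction. Decisions are taken at the dates when outcomes are measured, and take effect at once. The constants below need not apply otherwise.

## 3 The bias and the placebo

### 3.1 An exact identity

Let $e^d_t=\dot Y_t(d)-\psi_{d,t}$, and let $B^d_t=E[e^d_tJ^d_t]$ be the selection term of the period-$t$ switchers. As $\xi_t$ is independent of $(A,D_{t-1})$,

$$E\big[e^d_t1\{D_{t-1}=d\}\big]=0,\qquad\text{hence}\qquad E[e^d_tI^d_{t-1,t}]=-B^d_t. \tag{3}$$

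The bias of $\mathrm{DID_M}$ is therefore

$$\beta_M-\delta^S=\frac1{p_S}\sum_{d\in\mathcal D}\sum_{t\ge2}\frac{(-1)^dB^d_t}{P(D_t=d|D_{t-1}=d)}. \tag{4}$$

$B^d_t$ involves a counterfactual outcome. The first result shows that it can be read off groups that did not switch at $t$. Let $u_m=\binom{2m}{m}4^{-m}$, so that $(u_0,u_1,u_2,\dots)=(1,\tfrac12,\tfrac38,\dots)$.

**Theorem 1** *Under Assumptions 1–3, for $d\in\{0,1\}$, $2\le t\le T-1$ and $t\le n\le T$,*
$$E\big[(e^d_{t+1}-e^d_t)\,I^d_{t-1,n}\big]=u_{n-t}\,B^d_t .$$

The coefficients $u_m$ involve no feature of the model. Subtracting the case $n=t+1$ from the case $n=t$, and shifting dates by one, gives

$$E[e^d_tK^d_t]=E[e^d_{t-1}K^d_t]+\tfrac12B^d_{t-1}. \tag{5}$$

The left-hand side is the selection term of the switchers used by the placebo. The first term on the right is their pre-trend.

To see where the last term comes from, consider the groups that are untreated at $t-2$ and whose index exceeds $c_0$ at $t$. Their two shocks are exchangeable, so they have the same mean. The placebo drops those that had already crossed at $t-1$, which are those whose large shock came first. With Gaussian shocks, the loss depends only on the groups located exactly at the threshold at $t-1$. Those groups also determine $B^0_{t-1}$, and half of them are above the threshold one period later.

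In staggered designs, (5) is a recursion between quantities that researchers report. Let $\beta_t$ be the asymptotic bias of the DID comparing period-$t$ joiners to untreated groups, and let $\pi_t$ be the limit of its placebo. Let $q_t=P(D_t=1|D_{t-1}=0)$.

**Proposition 1** *Suppose that Assumptions 1–3 hold, that $D_t\ge D_{t-1}$, and that $0<q_t<1$ for all $t\ge 2$. Then for $t\ge3$,*

$$\beta_t=\pi_t+\frac{q_{t-1}}{q_t}\cdot\frac{1/2-q_t}{1-q_t}\,\beta_{t-1}. \tag{6}$$

If adoption rates are small and stable, $\beta_t$ is close to $\pi_t+\pi_{t-1}/2+\pi_{t-2}/4+\cdots$. A stable placebo then signals a bias twice its size.

### 3.2 Sharp bounds in steady state

When groups can leave the treatment, the placebo also omits the groups that switch twice in a row, and their number depends on the switching costs. To obtain a single ratio, I consider a steady state.

Let $v_a(x)$ be the probability that a standard Gaussian random walk started at $x$ is above $a$ the first time it is outside $[0,a]$. Thus $v_a(x)=0$ for $x<0$, and $v_a(x)=1$ for $x>a$.

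**Assumption 4** *(Steady state)* All groups follow (2), with finite thresholds. One has $c_0-Z_1=\omega U$, where the law of $(U,a,b_0,b_1)$ does not depend on $\omega>0$. $U$ is independent of $(a,b_0,b_1)$, and has a bounded density that is continuous and positive at $0$. Given these variables, $D_1=0$ with probability $v_a(c_0-Z_1)$.

The last condition describes the treatment a group inherits if (2) has long been in force. Reading its index backwards in time, the group is untreated if the index was below $c_1$ when it was last outside $[c_1,c_0]$. A large $\omega$ means that one period's shock is small relative to the differences between groups, so switches are rare. The distribution of $a$ is unrestricted.

**Theorem 2** *Suppose that Assumptions 1–4 hold, and let $\omega\to\infty$.*

1. *If $E[b_0+b_1|a]$ is a nonzero constant, then $(\beta_M-\delta^S)/\beta^{pl}$ converges to a number $M$ that depends only on the distribution of $a$, and*
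$$2\le M\le2\sqrt2 .$$
*If $a=0$, then $M=2\sqrt2$. If $a$ is a constant, then $M\to2$ as $a\to\infty$.*

2. *The share of the period-$t$ switchers used by the placebo, $t\ge3$, converges to some $\kappa\in[1/\sqrt2,1]$, with $\kappa=1/\sqrt2$ if $a=0$. If $E[b_0+b_1|a]$ varies with $a$ without changing sign, the limit of $(\beta_M-\delta^S)/\beta^{pl}$ lies in $[2\kappa,4\kappa]$.*

Neither the bias nor the placebo vanishes in this limit. However rare switchers are, they remain selected on their latest shock. Point 2 covers the case where the groups most exposed to shocks have unusual switching costs. Its bounds can be estimated, because $\kappa$ is a feature of the observed treatment paths.

Point 1 also shows that the placebo test has little power against this form of selection. Suppose that $\delta^S=0$ and that the two estimators have the same standard error. If the $t$-statistic of $\mathrm{DID_M}$ is centered at $1.96$, that of the placebo is centered below one. A 5% placebo test then rejects at most 17% of the time.

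## 4 A corrected estimator

I now drop Assumption 4. On the event $D_{t-1}=d$, one has $\dot Y_t=\dot Y_t(d)+(-1)^d\Delta_tJ^d_t$. Hence, by (3),

$$\delta^S=\frac1{p_S}\sum_{d\in\mathcal D}\sum_{t\ge2}(-1)^dE\big[(\dot Y_t-\psi_{d,t})1\{D_{t-1}=d\}\big]. \tag{7}$$

Only the trends are unknown. $\mathrm{DID_M}$ replaces them by the stable groups' mean outcome changes, but those groups are selected too. Theorem 1 gives valid equations instead. The case $n=t+1$, combined with (3), yields after shifting dates

$$E\big[(\dot Y_t-\psi_{d,t})I^d_{t-2,t}\big]=E\Big[(\dot Y_{t-1}-\psi_{d,t-1})\big(I^d_{t-2,t}-\tfrac12I^d_{t-2,t-1}\big)\Big],\quad t=3,\dots,T. \tag{8}$$

One more equation is needed to start the recursion. Since $4u_2=3u_1$, Theorem 1 also yields

$$E\big[(\dot Y_3-\dot Y_2-\psi_{d,3}+\psi_{d,2})(4I^d_{1,4}-3I^d_{1,3})\big]=0. \tag{9}$$

Every outcome entering (8) and (9) is observed under treatment $d$.

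**Assumption 5** *(Four periods)* $T\ge4$, and $P(D_4\ne d\,|\,I^d_{1,3})\ne1/4$ for $d\in\mathcal D$.

The second condition excludes a single value of an observed switching rate. Let $\mathrm{DID_C}$ be the estimator obtained by solving the sample counterparts of (8) and (9), and inserting the solution in the sample counterpart of (7).

**Theorem 3** *Under Assumptions 1–3 and 5, Equations (8) and (9) have a unique solution for each $d\in\mathcal D$, so $\delta^S$ is identified. As $G\to\infty$, $\sqrt G(\mathrm{DID_C}-\delta^S)$ converges to a centered normal distribution, whose variance is consistently estimated by the usual sandwich formula.*

The researcher does not need to know whether there is selection, which groups are subject to it, or what their switching costs are. The price is additional noise, since $\mathrm{DID_C}$ uses pre-trends that $\mathrm{DID_M}$ sets to zero.

When $T\ge5$, (9) also holds with all dates shifted forward. These additional equations can be used to test the model, or to improve precision. With fewer than four periods, identification fails.

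**Proposition 2** *If $T=3$, there are two models satisfying Assumptions 1–3, with the same distribution of the data and $\beta^{pl}=0$, such that $\delta^S=0$ in the first and $\delta^S=\beta_M>0$ in the second.*

## 5 Extensions

### 5.1 Aggregate shocks to the index

Adoption often comes in waves. This can be captured by letting $Z_t=Z_{t-1}+\mu_t+\xi_t$, for arbitrary constants $\mu_t$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function.

**Proposition 3** *With this index, and under the other conditions of Proposition 1, (6) holds with $\Phi(\mu_t)$ in place of $1/2$. If all groups follow (2) and $b_0\ge0$, then $\beta_t\ge\pi_t$ for every $t\ge3$.*

In that case, no sequence of aggregate shocks makes linear extrapolation overcorrect. The sensitivity parameter $\Phi(\mu_t)$ is the probability that a group's index rises at period $t$.

### 5.2 Transitory responses and group-specific trends

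Under Assumption 2, a shock moves the outcome permanently. Suppose instead that for $t\ge\ell+2$,

$$E[\dot Y_t(d)|A,\boldsymbol\xi]=\psi_{d,t}+\gamma_d+\sum_{k=0}^{\ell}b_{d,k}\,\xi_{t-k}, \tag{10}$$

where $\gamma_d$ and the $b_{d,k}$ are integrable functions of $A$. Each group then has its own linear trend and its own response over $\ell$ lags. For instance, $\ell=1$ and $b_{d,1}=-b_{d,0}$ produce a dip that is undone after one period.

**Proposition 4** *Suppose that Assumptions 1–3 hold with (10) as the outcome equation, and that all groups follow (2). Let $\ell+3\le t\le T-\ell-1$ and $s=t-\ell-2$. Consider the groups with treatment $d$ from $s$ to $t-1$ that switch at $t$, and suppose they have positive probability. Their average effect at $t$ is identified if the square matrix with rows*
$$\big(E[I^d_{s,t-1+m}|I^d_{s,t-1}],\ u_m,\ \dots,\ u_{m+\ell}\big),\qquad m=1,\dots,\ell+2,$$
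*is invertible. It is invertible whenever all the entries of its first column are close enough to one.*

### 5.3 Beyond Gaussian random walks

Over a short interval, a diffusion behaves like a driftless Brownian motion. The correction should therefore work approximately when groups are observed often, without any parametric model.

Let $W$ be a multivariate Brownian motion for a filtration $(\mathcal F_s)$. Let each of three processes $X\in\{Z,V^0,V^1\}$ satisfy
$$X(s)=X(0)+\int_0^s\mu^X_r\,dr+\int_0^s\sigma^X_r\cdot dW_r .$$
Period $t$ is time $(t-1)h$, and the treatment follows (2) with $Z_t=Z((t-1)h)$. The thresholds and $D_1$ are $\mathcal F_0$-measurable, with $Z_1\le c_0$ if $D_1=0$ and $Z_1\ge c_1$ if $D_1=1$. Finally,
$$Y_t(d)=\lambda_{d,t}+V^d((t-1)h)+\epsilon_{d,t},\qquad E[\epsilon_{d,t}|\mathcal F_\infty]=0,$$
where the $\lambda_{d,t}$ are constants. The model may depend on $h$, while $T\ge4$ is fixed.

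**Assumption 6** *(Short periods)* For constants $C$ and $C_k$ that do not depend on $h$:

1. Drifts and volatilities are bounded by $C$, $|\sigma^Z_0|\ge1/C$, and $E[|\sigma^X_s-\sigma^X_0|^k|\mathcal F_0]\le C_ks^{k/2}$ for all $k\ge2$.
2. $p_S\ge h^C$, and $P(|Z_1-c_{D_1}|\le r\sqrt h)\le Cr^Cp_S$ for all $r\ge1$.
3. For $d\in\mathcal D$, $E[I^d_{1,T}]\ge1/C$ and $|E[4I^d_{1,4}-3I^d_{1,3}]|\ge1/C$.

Point 1 allows for mean reversion, heterogeneous drifts, stochastic volatility, and outcomes that are nonlinear in the index. Point 2 says that groups near their threshold are not much more numerous than switchers. It holds for small $h$ if the distance to the threshold has a bounded density and $p_S$ is of order $\sqrt h$. Point 3 is a uniform version of conditions in Assumptions 1 and 5.

**Theorem 4** *In this model, under Assumptions 1 and 6, for every $\varepsilon>0$ and as $h\to0$,*
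$$\operatorname*{plim}_{G\to\infty}\mathrm{DID_C}-\delta^S=O(h^{1-\varepsilon}).$$
*If in addition $\sigma_0^{V^d}\cdot\sigma_0^Z\ge1/C$ for $d=0,1$, then $\beta_M-\delta^S\ge c\sqrt h$ for some $c>0$ and all small $h$.*

## 6 Illustrations

This section only uses numbers reported by CD. I have not computed $\mathrm{DID_C}$ on their data, and neither of their applications fits the model exactly.

For the effect of newspapers on turnout, they find $\mathrm{DID_M}=0.0043$, and a placebo of $-0.0009$ with standard error $0.0016$. The placebo's 95% confidence interval extends to $0.0022$. Under linear extrapolation, that value would account for about half of the estimate. Under (1), it would correspond to a bias between $0.0045$ and $0.0063$, which exceeds the estimate. The placebo gives no sign of selection, but it is too imprecise to exclude that selection explains the result. As the number of newspapers is not binary, this is only an order of magnitude.

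In the union application, CD recode one-year spells as reporting errors. The recoded treatment depends on next year's status, so Assumption 3 fails and (1) should not be applied to those estimates. Theorem 2 does bear on the recoding itself. With free switching and no reporting error, a share $1-1/\sqrt2\approx29\%$ of switches undo a switch made one period earlier. Frequent reversals are thus not sufficient evidence of misreporting.

## 7 Conclusion

When groups switch because a persistent latent index crosses a threshold, a placebo measures a predictable fraction of the bias of a DID estimator. In the steady state studied here, that fraction lies between 35% and 50%, whatever the switching costs. More generally, an identity with known coefficients ties the biases to the pre-trends, and four periods suffice to recover the switchers' average effect. Finding the corresponding constants when decisions are delayed, or taken between observation dates, is left for future work.

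## References

Abbring, J. H. (2012), "Mixed hitting-time models", *Econometrica* 80, 783–819.

Ashenfelter, O. and Card, D. (1985), "Using the longitudinal structure of earnings to estimate the effect of training programs", *Review of Economics and Statistics* 67, 648–660.

Ban, K. and Kédagni, D. (2022), "From pre-trends to bounds: Robust difference-in-differences", arXiv:2211.06710.

Chabé-Ferret, S. (2015), "Analysis of the bias of matching and difference-in-difference under alternative earnings and selection processes", *Journal of Econometrics* 185, 110–123.

de Chaisemartin, C. (2026), "Using pre-trends for inference in difference-in-differences", arXiv:2607.21312.

de Chaisemartin, C. and D'Haultfœuille, X. (2020), "Two-way fixed effects estimators with heterogeneous treatment effects", *American Economic Review* 110, 2964–2996; arXiv:1803.08807.

de Chaisemartin, C., D'Haultfœuille, X., Pasquier, F., Sow, D. and Vazquez-Bare, G. (2022, revised 2026), "Difference-in-differences for continuous treatments and instruments with stayers", arXiv:2201.06898.

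Dixit, A. (1989), "Entry and exit decisions under uncertainty", *Journal of Political Economy* 97, 620–638.

Feller, W. (1971), *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd edn, Wiley.

Freyaldenhoven, S., Hansen, C. and Shapiro, J. M. (2019), "Pre-event trends in the panel event-study design", *American Economic Review* 109, 3307–3338.

Gentzkow, M., Shapiro, J. M. and Sinkinson, M. (2011), "The effect of newspaper entry and exit on electoral politics", *American Economic Review* 101, 2980–3018.

Ghanem, D., Sant'Anna, P. H. C. and Wüthrich, K. (2022, revised 2026), "Selection and parallel trends", arXiv:2203.09001.

Heckman, J. J. (1979), "Sample selection bias as a specification error", *Econometrica* 47, 153–161.

Marx, P., Tamer, E. and Tang, X. (2022), "Parallel trends and dynamic choices", arXiv:2207.06564.

Prékopa, A. (1973), "On logarithmic concave measures and functions", *Acta Scientiarum Mathematicarum* 34, 335–343.

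Rambachan, A. and Roth, J. (2023), "A more credible approach to parallel trends", *Review of Economic Studies* 90, 2555–2591.

Sampford, M. R. (1953), "Some inequalities on Mill's ratio and related functions", *Annals of Mathematical Statistics* 24, 130–132.

Stein, C. (1981), "Estimation of the mean of a multivariate normal distribution", *Annals of Statistics* 9, 1135–1151.

Vella, F. and Verbeek, M. (1998), "Whose wages do unions raise? A dynamic model of unionism and wage rate determination for young men", *Journal of Applied Econometrics* 13, 163–183.

Wang, J., Sant'Anna, P. H. C., Chernozhukov, V. and Cinelli, C. (2026), "Omitted variable bias in difference-in-differences designs", arXiv:2609.19386.

## A Proofs

I use three published results.

- *Sparre Andersen's theorem* (Feller, 1971, Section XII.7). The first $m$ partial sums of i.i.d. symmetric continuous variables are all nonpositive with probability $u_m$.
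- *Sampford (1953).* The function $\lambda=\phi/(1-\Phi)$ satisfies $0<\lambda'<1$ and $\lambda''>0$.
- *Prékopa (1973).* The convolution of two integrable log-concave functions is log-concave.

### Two preliminary lemmas

**Lemma 1** *Consider a type that follows (2), with $Z_t=Z_{t-1}+\mu_t+\xi_t$. For $1\le s<j\le n\le T$ and $j<T$,*
$$E\big[(\xi_{j+1}-\xi_j)I^d_{s,n}\big|A\big]=u^d_{j,n}\,E\big[\xi_j(I^d_{s,j-1}-I^d_{s,j})\big|A\big],$$
*where $u^d_{j,n}=P\big((-1)^d\sum_{i=j+1}^k(\mu_i+\xi_i)\le0\text{ for }k=j+1,\dots,n\big)$. If all the $\mu_t$ are zero, $u^d_{j,n}=u_{n-j}$.*

*Proof.* Changing the sign of the index exchanges the two statuses, so take $d=0$. Condition on $(A,\xi_2,\dots,\xi_{j-1})$, and let $x=c_0-Z_{j-1}-\mu_j$. Both sides vanish if $I^0_{s,j-1}=0$ or if $x$ is infinite. Otherwise $I^0_{s,n}=1\{\xi_j\le x\}\,\chi$, where $\chi=1\{Z_{j+1}\le c_0,\dots,Z_n\le c_0\}$.

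The indicator $\chi$ depends on $(\xi_j,\xi_{j+1})$ only through their sum $w$. Moreover,
$$\int_{-\infty}^x(w-2y)\,\phi(y)\phi(w-y)\,dy=\phi(x)\phi(w-x),$$
because the integrand is the derivative in $y$ of $\phi(y)\phi(w-y)$. Multiply by $\chi$, and integrate over $w$ and the later shocks. The conditional expectation of $(\xi_{j+1}-\xi_j)I^0_{s,n}$ is then $\phi(x)E[\chi|\xi_j=x]$. This equals $\phi(x)u^0_{j,n}$, since $\xi_j=x$ means $Z_j=c_0$.

On the other side, $E[\xi_j1\{\xi_j>x\}]=\phi(x)$. The last claim is Sparre Andersen's theorem. ∎

Let $\xi,\xi'$ be independent standard normal variables. For $c\ge0$, define
$$F_1(c)=P(\xi>c),\qquad F_2(c)=P(\xi\le c<\xi+\xi'),\qquad H_i(c)=\int_c^\infty F_i .$$
One has $F_2(c)=\int_0^\infty\phi(c-y)F_1(y)\,dy$. Differentiating, and then integrating by parts,

$$-F_2'(c)=E[\xi1\{\xi\le c<\xi+\xi'\}]=\int_0^\infty\phi(c-y)\phi(y)\,dy-\tfrac12\phi(c). \tag{11}$$

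With $z=c/\sqrt2$, the last integral equals $\phi(z)\Phi(z)/\sqrt2$. Hence

$$2F_2(c)=\Phi(c)-\Phi(z)^2=(1+\Phi(z))F_1(z)-F_1(c). \tag{12}$$

Using $\int_0^\infty(1-\Phi^2)=\phi(0)+1/(2\sqrt\pi)$, the values at zero are
$$F_1(0)=\frac12,\qquad H_1(0)=\frac1{\sqrt{2\pi}},\qquad F_2(0)=\frac18,\qquad H_2(0)=\frac1{2\sqrt\pi}.$$

**Lemma 2** *On $[0,\infty)$:*

1. *$F_1/H_1$, $F_2/F_1$ and $H_2/H_1$ are increasing;*
2. *$F_1/H_1\le2\sqrt2\,F_2/H_2$;*
3. *$H_1+2H_2\ge\frac32\sqrt{\pi/2}\;F_1$.*

*Proof.* Let $m=F_1/H_1$, so that $1/m(c)=\lambda(c)-c$ and $m(0)=\sqrt{\pi/2}$. One has $\lambda'=\lambda/m$ and $\lambda''=\lambda(1-m')/m^2$. Sampford's inequalities therefore imply that $0<m'<1$, that $m(c)>\lambda(c)>c$, and that $1/m$ is convex. The tangent of $1/m$ at zero gives

$$\frac{H_1(c)}{F_1(c)}\ge\sqrt{2/\pi}-(1-2/\pi)\,c. \tag{13}$$

*Point 1.* The function $m$ is increasing. The ratio $F_1(z)/F_1(c)$ is increasing in $c$, since its logarithmic derivative is $\lambda(c)-\lambda(z)/\sqrt2>0$. By (12), so is $F_2/F_1$. Finally, $H_2(c)/H_1(c)$ is the $F_1$-weighted average of $F_2/F_1$ over $[c,\infty)$, so it is increasing too.

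*Point 2.* I use four values, rounded to five decimals:
$$\Phi(1/\sqrt2)=0.76025,\quad\Phi(1)=0.84134,\quad\Phi\big(5/(4\sqrt2)\big)=0.81162,\quad\Phi(5/4)=0.89435.$$

First let $c\le1$. The function $F_2$ is log-concave, as a convolution of log-concave functions. Also, $8F_2(0)=1$ and $8F_2(1)>1.053>e^{0.05}$. Hence $8F_2(c)\ge1+0.05c$, and therefore $8H_2(c)\le4/\sqrt\pi-c$. It follows that
$$\frac{H_2(c)}{F_2(c)}\le\frac{4/\sqrt\pi-c}{1+0.05c}\le\frac4{\sqrt\pi}-1.03c\le2\sqrt2\,\frac{H_1(c)}{F_1(c)}.$$
The second inequality holds because $0.05(4/\sqrt\pi-1.03)>0.03$. The third follows from (13) and $2\sqrt2(1-2/\pi)<1.03$.

Now let $c\ge1$. Integrating (12), with $1+\Phi\le2$, gives $H_2(c)\le\sqrt2H_1(z)-H_1(c)/2$. Thus
$$m(c)H_2(c)\le\sqrt2\,\frac{m(c)}{m(z)}F_1(z)-\frac12F_1(c).$$
By (12), the right-hand side is at most $2\sqrt2F_2(c)$ if
$$\frac{m(c)}{m(z)}\le\Gamma(c):=1+\Phi(z)-\Big(1-\frac1{2\sqrt2}\Big)\frac{F_1(c)}{F_1(z)}.$$
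The function $\Gamma$ is increasing, with $\Gamma(1)>1.33$ and $\Gamma(5/4)>1.44$. Since $m'<1$,
$$\frac{m(c)}{m(z)}\le1+(\sqrt2-1)\frac{z}{m(z)}.$$
For $c\le5/4$, this is below $1.30$, because $m(z)\ge\sqrt{\pi/2}$. For every $c$, it is below $\sqrt2$, because $m(z)>z$. This proves point 2.

*Point 3.* One has $H_2(c)=E[(\xi+\xi'-\max(c,\xi))_+]$. Splitting according to whether $\xi>c$,
$$\frac{H_2(c)}{F_1(c)}=\phi(0)+\lambda(c)\int_0^\infty e^{cy-y^2/2}H_1(y)\,dy .$$
Both factors of the last term are positive, increasing and convex, so $H_2/F_1$ is convex. Its value at zero is $1/\sqrt\pi$. Its derivative, $(\lambda H_2-F_2)/F_1$, equals $\sqrt2/\pi-1/4$ at zero. Adding twice its tangent to (13),
$$\frac{H_1(c)+2H_2(c)}{F_1(c)}\ge\frac{2+\sqrt2}{\sqrt\pi}+\Big(\frac{2+2\sqrt2}{\pi}-\frac32\Big)c .$$
The slope is positive, and the intercept exceeds $1.92>\frac32\sqrt{\pi/2}$. ∎

### Proof of Theorem 1

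The treatment path is a function of $(A,\boldsymbol\xi)$. By Assumption 2, $e^d_t$ can therefore be replaced by $b_d\xi_t$ in any expectation where it multiplies a function of that path. Types with $b_d=0$ contribute zero to both sides. For the other types, apply Lemma 1 with $s=t-1$ and $j=t$, multiply by $b_d$, and take expectations. ∎

### Proof of Propositions 1 and 3

Take $d=0$ and omit it. Let $R_t=P(D_t=0)$ and $\rho=\Phi(\mu_t)$, which equals $1/2$ when $\mu_t=0$. In a staggered design, $K_t=J_t$. Lemma 1, with $s=t-2$, $j=t-1$ and $n\in\{t-1,t\}$, then gives
$$E[e_{t-1}J_t]=B_t-\rho B_{t-1}.$$
By (3),
$$R_{t-1}q_t(1-q_t)\beta_t=B_t,\qquad R_{t-1}q_t(1-q_t)\pi_t=E[e_{t-1}J_t]+q_tB_{t-1}.$$
The first equality, written at $t-1$, reads $B_{t-1}=R_{t-1}q_{t-1}\beta_{t-1}$. Combining these equalities,
$$q_t(1-q_t)(\beta_t-\pi_t)=(\rho-q_t)\,q_{t-1}\beta_{t-1},$$
which is the stated recursion.

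If all groups follow (2), those untreated at $t-1\ge2$ have $Z_{t-1}\le c_0$, so $q_t\le\rho$. If $b_0\ge0$, then $B_{t-1}\ge0$, because $E[\xi1\{\xi>x\}]\ge0$ for all $x$. Hence $\beta_t\ge\pi_t$. ∎

### Proof of Theorem 2

For a bounded nondecreasing function $v$ that vanishes on $(-\infty,0)$, let $\mathbf F_i(v)=\int F_i\,dv$ and $\mathbf H_i(v)=\int H_i\,dv$. The integrals include any atom of $dv$ at zero. By Fubini's theorem,

$$\mathbf H_i(v)=\int_0^\infty vF_i,\qquad\mathbf F_i(v)=-\int_0^\infty vF_i' . \tag{14}$$

*Step 1: the steady state.* Driving two walks with the same steps shows that $v_a$ is nondecreasing. By the Markov property, $v_a=v_a*\phi$ on $[0,a]$. As $v_a=1$ beyond $a$,

$$v_a\ge v_a*\phi\quad\text{on }[0,\infty). \tag{15}$$

By symmetry, $v_a(x)=1-v_a(a-x)$.

Let $X_t=c_0-Z_t$. Fix $a$, and give $X_1$ the Lebesgue measure instead of its law. Then every $X_t$ has the Lebesgue measure. Suppose that $\{X_{t-1}\in dx,D_{t-1}=0\}$ has density $v_a$. By (2), $\{X_t\in dx,D_t=0\}$ has density $0$ for $x<0$, $v_a*\phi$ on $[0,a]$, and $1$ for $x>a$. That density is again $v_a$, so it is $v_a$ at all dates.

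By (11) and (14), the integrals of $J^0_t$, $K^0_t$, $\xi_tJ^0_t$ and $\xi_{t-1}K^0_t$ under this measure are therefore
$$\mathbf H_1(v_a),\quad\mathbf H_2(v_a),\quad\mathbf F_1(v_a),\quad\mathbf F_2(v_a).$$
By symmetry, the same holds for leavers, with $-\boldsymbol\xi$ in place of $\boldsymbol\xi$.

*Step 2: the limit.* Let $f$ be the density of $U$. Let $\Psi$ be any of $J^d_t$, $K^d_t$, $b_d\xi_tJ^d_t$ and $b_d\xi_{t-1}K^d_t$. Then
$$\omega E[\Psi]=\int f(x/\omega)\,E[\Psi|X_1=x]\,dx .$$
Given $a$ and the shocks, $\Psi$ vanishes unless $x$ lies in an interval of length $|\xi_t|$. So $\int E[|\Psi|\,|X_1=x]\,dx<\infty$. By dominated convergence, $f(x/\omega)$ can be replaced by $f(0)$ in the limit.

Next consider the stable groups. Their probabilities tend to $P(U>0)$ for $d=0$ and to $P(U<0)$ for $d=1$, and both are positive. By (3),
$$E[e^d_tI^d_{t-1,t}]=-B^d_t,\qquad E[e^d_{t-1}I^d_{t-2,t}]=-B^d_{t-1}-E[e^d_{t-1}K^d_t].$$
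Both are $O(1/\omega)$, so the stable groups' mean shocks vanish.

Let $v=E[v_a]$ and $v^b=E[(b_0+b_1)v_a]/2$. Step 1 now gives

$$\beta_M-\delta^S\to\frac{\mathbf F_1(v^b)}{\mathbf H_1(v)},\qquad\beta^{pl}\to\frac{\mathbf F_2(v^b)}{\mathbf H_2(v)},\qquad\kappa=\frac{\mathbf H_2(v)}{\mathbf H_1(v)}. \tag{16}$$

Changing the sign of the outcome if needed, suppose $E[b_0+b_1|a]\ge0$. Then $v$ and $v^b$ are nondecreasing and satisfy (15). In point 1 they are proportional, so
$$M=\frac{\mathbf F_1\mathbf H_2}{\mathbf H_1\mathbf F_2},$$
where, as in Steps 3–5, all terms are evaluated at $v$.

*Step 3: the upper bound.* Let $\nu$ be the probability measure $H_1\,dv/\mathbf H_1$. By point 2 of Lemma 2,
$$2\sqrt2\,\mathbf F_2\ge\mathbf H_1\int\frac{F_1}{H_1}\cdot\frac{H_2}{H_1}\,d\nu .$$
Both factors are increasing, so their covariance under $\nu$ is nonnegative. The right-hand side is thus at least $\mathbf F_1\mathbf H_2/\mathbf H_1$. Hence $M\le2\sqrt2$.

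*Step 4: the lower bound.* Let $w=v-v*\phi$, which is nonnegative on $[0,\infty)$. By (11), (14) and the convolution formula for $F_2$,

$$\mathbf H_2=\mathbf H_1-\int_0^\infty wF_1,\qquad\mathbf F_2=\frac12\mathbf F_1-\int_0^\infty w\phi . \tag{17}$$

In particular, $\mathbf H_1\ge\mathbf H_2$. Point 3 of Lemma 2 then gives $3\mathbf H_1\ge\frac32\sqrt{\pi/2}\,\mathbf F_1$, that is, $\sqrt{2/\pi}\ge\mathbf F_1/(2\mathbf H_1)$. Moreover, $\phi=\lambda F_1\ge\sqrt{2/\pi}\,F_1$ on $[0,\infty)$. Therefore
$$\mathbf F_2\le\frac12\mathbf F_1-\frac{\mathbf F_1}{2\mathbf H_1}(\mathbf H_1-\mathbf H_2)=\frac{\mathbf F_1\mathbf H_2}{2\mathbf H_1}.$$
Hence $M\ge2$.

*Step 5: sharpness.* If $a=0$, $dv$ is the unit mass at zero. The values at zero give $M=2\sqrt2$ and $\kappa=1/\sqrt2$.

If $a$ is a constant, $w$ vanishes on $[0,a]$. Beyond $a$, it is the density of the groups that have just left, whose total mass is $\mathbf H_1$. The two integrals in (17) are thus at most $F_1(a)\mathbf H_1$ and $\phi(a)\mathbf H_1$. Since $F_1/H_1\ge\sqrt{\pi/2}$, one has $\mathbf H_1\le\mathbf F_1$. It follows that $\mathbf H_2/\mathbf H_1\to1$ and $\mathbf F_2/\mathbf F_1\to1/2$ as $a\to\infty$. Hence $M\to2$.

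*Step 6: point 2.* By point 1 of Lemma 2, $H_2/H_1\ge1/\sqrt2$ and $F_2/F_1\ge1/4$. Together with (17), applied to $v$ and to $v^b$, this gives
$$\kappa\in[1/\sqrt2,1],\qquad\frac{\mathbf F_1(v^b)}{\mathbf F_2(v^b)}\in[2,4].$$
The result follows from (16). ∎

### Proof of Theorem 3

The true trends solve (8) and (9), as shown in Section 4. Let $(x_2,\dots,x_T)$ be the difference between two solutions. By Assumptions 1 and 5, $E[4I^d_{1,4}-3I^d_{1,3}]\ne0$, so (9) gives $x_3=x_2$. Equation (8) at $t=3$ then gives $x_2E[I^d_{1,2}]=0$, so $x_2=0$. As $E[I^d_{t-2,t}]>0$, (8) gives $x_t=0$ for all $t$ by induction.

Stack the trends and $\delta^S$ in a vector $\theta$. After multiplying (7) by $p_S$, Equations (7)–(9) take the form $E[y-Q\theta]=0$. Here $y$ is a square-integrable vector, and $Q$ is a bounded square matrix that depends only on the treatment path. The matrix $E[Q]$ is block triangular. It is invertible by the previous paragraph and because $p_S>0$.

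With bars denoting sample means, $\widehat\theta-\theta=\bar Q^{-1}(\bar y-\bar Q\theta)$ with probability tending to one. The central limit theorem gives asymptotic normality, with variance
$$E[Q]^{-1}\,\mathrm{Var}(y-Q\theta)\,E[Q']^{-1}.$$
Its sample counterpart is consistent by the law of large numbers. ∎

### Proof of Proposition 2

In the first model, $D_1=0$, $c_1=-\infty$, $Z_1=0$, and $Y_t(0)=Y_t(1)=Z_t$. Thus $\delta^S=0$. A share $r$ of the groups has $c_0=0$, and the others have $c_0=\infty$. Then
$$B^0_2=r\phi(0),\qquad B^0_3=\frac{r\phi(0)}{2\sqrt2},\qquad q_3=\frac{r/8}{1-r/2}.$$
By (4), $\beta_M>0$. By the proof of Proposition 1, $\beta^{pl}$ is proportional to $B^0_3-(1/2-q_3)B^0_2$. It vanishes when $q_3=1/2-1/(2\sqrt2)$. That number lies in $(0,1/4)$, so it is attained for some $r\in(0,1)$. Fix that $r$.

The second model keeps the same observed variables. Take $A=(D_1,D_2,D_3)$, $b_0=b_1=0$, and new shocks independent of the data. Let
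$$\psi_{0,t}=E[\dot Y_t|D_t=0],\qquad\psi_{1,2}=0,\qquad\psi_{1,3}=E[\dot Y_3|D_2=1].$$
In treated cells, define $Y_t(0)=Y_{t-1}(0)+\psi_{0,t}$, moving forwards. In untreated cells, define $Y_{t-1}(1)=Y_t(1)-\psi_{1,t}$, moving backwards, with $Y_3(1)=0$ for the groups that are never treated.

Assumption 2 then only requires that $\dot Y_2$ have the same mean on the paths $(0,0,0)$ and $(0,0,1)$. This holds because $\beta^{pl}=0$. All selection terms are zero in this model, so $\delta^S=\beta_M$ by (4). ∎

### Proof of Proposition 4

Let $\ddot Y_t=\dot Y_t-\dot Y_{t-1}$. By (10),
$$E[\ddot Y_t(d)|A,\boldsymbol\xi]=\psi_{d,t}-\psi_{d,t-1}+\sum_{k=0}^\ell b_{d,k}(\xi_{t-k}-\xi_{t-k-1}).$$
Apply Lemma 1 with $j=t-k-1$. There are constants $x,x_0,\dots,x_\ell$ such that, for $m=0,\dots,\ell+2$,
$$E[\ddot Y_t(d)I^d_{s,t-1+m}]=x\,E[I^d_{s,t-1+m}|I^d_{s,t-1}]+\sum_{k=0}^\ell x_ku_{m+k}.$$
For $m\ge1$, the left-hand side is observed. Invertibility therefore identifies the constants, and hence the left-hand side at $m=0$. The effect is then identified by
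$$E[\Delta_t(I^d_{s,t-1}-I^d_{s,t})]=(-1)^dE[(\ddot Y_t-\ddot Y_t(d))I^d_{s,t-1}].$$

For the last claim, it suffices by continuity to consider a first column of ones. One has $u_m=\int_0^1y^m\,d\nu(y)$, where $\nu$ is now the arcsine law. Let $(x,x_0,\dots,x_\ell)$ be in the kernel of the matrix, and let $p(y)=\sum_kx_ky^k$. Then
$$x\,r(1)+\int y\,r(y)p(y)\,d\nu(y)=0$$
for every polynomial $r$ of degree at most $\ell+1$. Taking $r(y)=(1-y)p(y)$ gives $p=0$. Taking $r=1$ then gives $x=0$. ∎

### Proof of Theorem 4

*Step 1: a Gaussian approximation.* For each of the three processes, let $X^\circ(s)=X(0)+\sigma^X_0\cdot W_s$. Let $D$ be the treatment path, and let $D^\circ$ be the path that (2) produces from $Z^\circ$ and $D_1$. In this proof, $e^d_t$ and $e^{\circ d}_t$ denote the period-$t$ increments of $V^d$ and $V^{d\circ}$.

After rescaling its index and thresholds by $|\sigma_0^Z|\sqrt h$, the approximating model satisfies Assumptions 2 and 3. Its trends are zero, and its loadings are $b_d=\sqrt h\,\sigma_0^{V^d}\cdot\sigma_0^Z/|\sigma_0^Z|$.

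By point 1 of Assumption 6 and the Burkholder–Davis–Gundy inequality, at the observation dates $X-X^\circ=O(h)$ and $X^\circ-X(0)=O(\sqrt h)$ in every $L^k$. Fix a small $\eta>0$. Let $\Omega$ be the event that, at all these dates and for all three processes,
$$|X-X^\circ|\le h^{1-\eta},\qquad|X^\circ-X(0)|\le h^{1/2-\eta}.$$
By Markov's inequality, $P(\Omega^c)$ is smaller than any power of $h$. By the Cauchy–Schwarz inequality and $p_S\ge h^C$, the contribution of $\Omega^c$ to the expectations below is negligible.

On $\Omega$, both $D$ and $D^\circ$ are constant unless $|Z_1-c_{D_1}|\le2h^{1/2-\eta}$. That event is $\mathcal F_0$-measurable and has probability $O(h^{-C\eta}p_S)$.

On $\Omega$, $D\ne D^\circ$ also requires that $Z^\circ$ be within $h^{1-\eta}$ of a threshold at some period $t\ge2$. Given $\mathcal F_0$, this has probability $O(h^{1/2-\eta})$, since $Z_t^\circ$ is Gaussian with standard deviation at least $\sqrt h/C$.

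Hence, for any fixed function $f$ of the path that vanishes on the two constant paths,

$$E[e^d_tf(D)]-E[e^{\circ d}_tf(D^\circ)]=O\big(h^{1-(C+2)\eta}p_S\big),\qquad E[f(D)]-E[f(D^\circ)]=o(p_S). \tag{18}$$

Choose $\eta$ such that $(C+2)\eta\le\min(\varepsilon,1/4)$.

*Step 2: the corrected estimator.* Fix $d\in\mathcal D$. Let $\bar e_t=E[e^d_t|D_{t-1}=d]$, which is $O(h)$ because drifts are bounded. Equation (7) holds exactly with
$$\psi^*_{d,t}=\lambda_{d,t}-\lambda_{d,t-1}+\bar e_t .$$

Each equation in (8) and (9) has the form $\sum_tE[(\dot Y_t-\psi_{d,t})f_t(D)]=0$, where $f_t$ vanishes unless $D_{t-1}=D_t=d$. At $\psi^*$, its left-hand side equals $\sum_tE[(e^d_t-\bar e_t)f_t(D)]$. In the approximating model, Theorem 1 gives $\sum_tE[e^{\circ d}_tf_t(D^\circ)]=0$.

Neither sum changes if $f_t$ is replaced by
$$\tilde f_t=f_t-f_t(d,\dots,d)\,1\{D_{t-1}=d\},$$
which vanishes on both constant paths. A non-constant path has probability at most $p_S$, so $\bar e_tE[\tilde f_t(D)]=O(hp_S)$. By (18), $\psi^*$ therefore solves (8) and (9) up to errors $O(h^{1-\varepsilon}p_S)$.

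Solving that system as in the proof of Theorem 3 only involves dividing by quantities bounded away from zero, by point 3 of Assumption 6. Its exact solution is thus within $O(h^{1-\varepsilon}p_S)$ of $\psi^*$. Inserting it in (7) proves the first claim.

*Step 3: the uncorrected estimator.* Equation (4) holds with $B^d_t=E[(e^d_t-\bar e_t)J^d_t]$, and its denominators lie in $[1/C,1]$. In the approximating model, $b_d\ge\sqrt h/C^2$, and a switch away from $d$ requires $(-1)^d\xi_t>x$ for some predetermined $x\ge0$. Since $E[\xi|\xi>x]\ge\sqrt{2/\pi}$,
$$(-1)^dE[e^{\circ d}_tJ^{\circ d}_t]\ge C^{-2}\sqrt{2h/\pi}\;E[J^{\circ d}_t].$$
Summing over $d\in\mathcal D$ and $t$, and using (18), gives $\beta_M-\delta^S\ge C^{-2}\sqrt{2h/\pi}\,(1+o(1))$. ∎
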